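# Optimal Oracle Inequalities for Constrained Out-of-Distribution Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider adapting a linear predictor to a new environment from $n$ labeled samples, when $m$ training environments supply risk constraints. Wang et al. [2023] proved an oracle inequality for this task, with remainder $\tilde O(m^{-1/2})$ when $n$ is proportional to the number $d$ of spurious features. We determine the optimal remainder up to constants, for every $n$ and every $m$ outside the window $|m-2d|\lesssim\sqrt d$. In their regime it is $1/m$, for any leading constant above one. As $m$ approaches $2d$, a nonparametric rate $n^{-4/5}$ appears, which we derive from two-sided estimates on a nearly critical random cone. With leading constant exactly one, the optimal remainder in their regime has order $m^{-2/3}$. We find its exact constant, and show that estimators confined to the constraint set cannot then improve on $m^{-1/2}$.

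## 1 INTRODUCTION

Predictors often fail after deployment because they rely on correlations specific to their training environments. Invariant learning tries to remove such correlations [Arjovsky et al., 2019], but it can need as many environments as there are spurious features [Rosenfeld et al., 2021].

Wang et al. [2023] proposed a remedy for the case of few environments. They discard the models that have poor risk in some training environment, and choose among the rest using labeled test samples. Their main theoretical result, Proposition 2, is an oracle inequality for the resulting least squares estimator. It has an unspecified leading constant, needs more samples than dimensions, shows no gain on the invariant coefficients, and has no accompanying lower bound.

In this work we find the best possible inequality of this form. Its remainder is governed by the shape of the constraint set, which collapses to a point near $m=2d$. Most of our effort goes into describing that set at every scale during the collapse. We also study leading constant one, where it becomes necessary to leave the constraint set.

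Sec. 2 recalls the model and Sec. 3 introduces the estimators. Sec. 4 states the results, Sec. 5 discusses related work, and Sec. 6 concludes. The supplementary material, included below, contains the proofs.

## 2 CONSTRAINED ADAPTATION AND ITS KNOWN GUARANTEE

**Notations** The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. $B$ is the Euclidean unit ball, and $B_F$ is its intersection with a subspace $F$. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g\sim\mathcal N(0,I)$.

**The model** There are $k$ invariant and $d$ spurious features, and $p=k+d$. We view $\mathbb R^k$ and $\mathbb R^d$ as orthogonal subspaces of $\mathbb R^p$. In training environment $e\in[m]$,
$$x\sim\mathcal N(0,I_p),\qquad y\mid x\sim\mathcal N(\langle\theta_{inv}+b_e,x\rangle,\sigma^2),$$
where the $b_e\sim\mathcal N(0,I_d/d)$ are independent. As in Wang et al., the training risks $R_e(\theta)=\sigma^2+\|\theta-\theta_{inv}-b_e\|^2$ are known. Their well-conditioned mixing matrix affects only constants (see the end of S2).

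We observe $n$ test samples $(\mathbf X,\mathbf y)$ from the same model with an arbitrary coefficient $\theta_*\in\mathbb R^p$. The excess test risk is $\mathcal E(\theta)=\|\theta-\theta_*\|^2$. Put $v=\sigma^2/n$ and $V=pv$.

Given thresholds $\rho_e$ and a closed convex hypothesis set $\Theta$, let
$$\mathcal C=\{\theta:R_e(\theta)\le\rho_e\ \forall e\},\qquad K=\Theta\cap\mathcal C\neq\emptyset,\qquad\mathcal E_K=\min_{K}\mathcal E .$$
The estimator $\hat\theta$ minimizes $\|\mathbf y-\mathbf X\theta\|$ over $K$.

**The known guarantee** Proposition 2 of Wang et al. takes $\Theta$ to be a ball. It states that for $n\ge3p$, with probability at least $1-n^{-9}$,
$$\mathcal E(\hat\theta)\le C\mathcal E_K+C\frac{\sigma k+\log n}{n}+C\sigma\min\Big\{\sqrt{\frac{d\log m}{nm}},\frac{2^{-m/d}d}{n}\Big\}.\tag{1}$$
Its proof uses $\mathbb P(\theta\in\mathcal C)\le2^{-m}$ for every $\theta$ with a nonzero spurious part. This holds for the *tight thresholds* $\rho_e=R_e(\theta_{inv})$, and fails near $\theta_{inv}$ under any fixed positive slack. We therefore read (1) as a statement about tight thresholds. Theorem 2 covers these, and Theorem 4 covers general thresholds, including a common one.

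## 3 ADAPTING WITHIN AND BEYOND THE CONSTRAINT SET

### 3.1 WHY NOT $m^{-1/2}$?

Define the performance gap $\Delta=\max_\theta\min_e(\rho_e-R_e(\theta))$, and let $z$ be the maximizer. For a common threshold, $z$ is the group DRO solution [Sagawa et al., 2020]. The following is essentially known [Beck, 2007].

**Lemma 1.** *For any $b_e$ and $\rho_e$ with $\Delta\ge0$, there is a subspace $E$ of dimension at least $p-m+1$ such that $\sqrt\Delta B_E\subset\mathcal C-z\subset\sqrt\Delta B$.*

*Proof.* Strong concavity gives $\min_e(\rho_e-R_e(\theta))\le\Delta-\|\theta-z\|^2$, which is the outer inclusion. The point $z$ lies in the convex hull of the $\theta_{inv}+b_e$, since projecting onto that hull lowers every risk. If $h$ is orthogonal to all differences $b_e-b_{e'}$, then $R_e(z+h)=R_e(z)+\|h\|^2$. This gives the inner inclusion. □

Thus every $\theta\in K$, including every draw from a constrained posterior, satisfies
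$$\mathcal E(\theta)\le(1+\eta)\mathcal E_K+8\Delta/\eta,\qquad 0<\eta\le1.$$
For tight thresholds, averaging over $e$ gives $\Delta\le\|m^{-1}\sum_e b_e\|^2$, which has mean $1/m$. This simple bound already improves (1) when $n\asymp d$ and $m\ll d$. It is not optimal near $m=2d$, and it says nothing about $\eta=0$.

### 3.2 TWO MODIFIED ESTIMATORS

For $m$ near $2d$ we sometimes use the *flattened estimator*. Choose an affine subspace of dimension $k+1$ that minimizes the largest distance from a point of $K$. Then run least squares over the orthogonal projection of $K$ onto that subspace.

For $\eta=0$ we take one unconstrained gradient step from $z$:
$$\tilde\theta=z+\frac\lambda n\mathbf X^\top(\mathbf y-\mathbf Xz),\qquad\lambda=\Big(\frac{\Delta}{4V}\Big)^{1/3}.\tag{2}$$

## 4 THEORETICAL ANALYSIS

**The optimal remainder** For $m<2d$, define
$$\gamma=1-\frac m{2d},\qquad r=\frac\gamma{\sqrt m},\qquad\psi(v)=\min\{dv,\ (\gamma r)^{2/5}(dv)^{4/5}\},$$
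$$\Psi=\min\Big\{r^2,\ (k+1)v+\min\{\psi(v),\ \gamma^{2/3}r^2\}\Big\}.$$

**Theorem 2.** *Let $m<2d$ and $\sigma\ge r$, and suppose $0\le\rho_e-R_e(\theta_{inv})\le r^2$ for all $e$. With probability at least $1-Ce^{-c\gamma^2d}$ over the training environments, the following hold for all $n\ge1$, $u\ge1$ and $\eta\in(0,1]$.*

*(i) There is an estimator $\check\theta$ such that for every $\theta_*$, with probability at least $1-e^{-u}-Ce^{-cn}$,*
$$\mathcal E(\check\theta)\le(1+\eta)\mathcal E_K+C\eta^{-2}(\Psi+uv).\tag{3}$$
*One can take $\check\theta=\hat\theta$ if $m\le1.9d$ or $\psi(v)\le\gamma^{2/3}r^2$, and the flattened estimator otherwise.*

*(ii) For every estimator, even one given all training parameters, there is $\theta_*\in\mathcal C$ at which its excess risk is at least $c\Psi$ with probability at least $1/4$.*

*(iii) Put $\bar v=(\sigma^2+\mathcal E_K)/n$. For every $\theta_*$, with the probability in (i),*
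$$\mathcal E(\hat\theta)\le\mathcal E_K+C\Big[u\bar v+\min\{(k+1)\bar v,\,r\sqrt{(k+1)\bar v}\}+\min\{\psi(\bar v),\,r\sqrt{\gamma d\bar v}\}\Big].$$

*If instead $m\ge2d$ and the thresholds are tight, then $\mathcal C=\{\theta_{inv}\}$ with probability at least $1-e^{-(m-2d)^2/(2m)}$, and the remainder is zero.*

The full proof is in S2. Its main idea is that $\mathcal C$ is comparable to the product of a $(k+1)$-dimensional ball and a section of a random cone.

To define the section, let $A$ be the $m\times d$ matrix with rows $a_e=\sqrt d\,b_e$. Write the point of $\operatorname{conv}\{a_e\}$ nearest the origin as $\kappa\omega$, with $\kappa\ge0$ and $\|\omega\|=1$. When $\kappa>0$, it equals the margin $\max_{x\in B}\min_e\langle a_e,x\rangle$, attained at $\omega$. Set
$$P=\{h\in\mathbb R^d:\ h\perp\omega,\ \|h\|\le1,\ A(\omega+h)\ge0\}.$$

**Proposition 3.** *Let $m<2d$. With probability at least $1-Ce^{-c\gamma^2d}$, we have $r/8\le\kappa/\sqrt d\le4r$, $P\subset C\gamma^{1/3}B$, and for all $t>0$,*
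$$w(P\cap tB)\asymp w((P-P)\cap tB)\asymp\sqrt d\,f(t),\qquad f(t)=\min\{t,\ \gamma^{1/4}t^{3/4},\ \gamma^{1/2}\}.$$

The proof, in S1, compares $A$ with a model in which the multipliers and slacks of the margin problem are the negative and positive parts of one Gaussian vector.

When $\Theta\supset\mathcal C$, the targets in Theorem 2(ii) have $\mathcal E_K=0$. No leading constant then permits a remainder of smaller order than $\Psi$. We make three observations.

(a) For $m\le1.9d$, we have $\Psi\asymp\min\{1/m,\ \sigma^2p/n\}$. The gain includes the invariant coefficients and holds even when $n\ll p$. For bounded $\sigma$ and any $m<2d$, $\Psi$ is at most a constant times the remainder in (1).

(b) When $\gamma$ is small, the spurious term $\min\{\psi(v),\gamma^{2/3}r^2\}$ has three regimes:

| Order of $n/(\sigma^2d^2)$ | Order of the spurious term |
|---|---|
| below $\gamma^{-7/3}$ | $\gamma^{8/3}/d$ |
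| between $\gamma^{-7/3}$ and $\gamma^{-4}$ | $d^{3/5}(\gamma\sigma^2/n)^{4/5}$ |
| above $\gamma^{-4}$ | $\sigma^2d/n$ |

(c) If $\sigma<r$ but $n\ge3p$ as in (1), parts (ii) and (iii) are unchanged. Part (i) then holds for $u\le n$, with a universal constant in place of $1+\eta$.

**General thresholds and leading constant one** For an estimator $\theta'$, let
$$\operatorname{Reg}(\theta')=\sup_{\theta_*}\big[\mathbb E\,\mathcal E(\theta')-\mathcal E_{\mathcal C}\big].$$

**Theorem 4.** *Fix any $b_e$ and $\rho_e$ with $0<\Delta\le\sigma^2$, and put $\varpi=w(\mathcal C)/\sqrt{p\Delta}$. Then $1-m/p\le\varpi^2\le1$, and the following hold.*

*(i) The estimator $\hat\theta$ satisfies (3) with $\Psi$ replaced by $\min\{\Delta,V\}$. The lower bound in Theorem 2(ii) holds with $\Psi$ replaced by $\varpi^4\min\{\Delta,V\}$.*

*(ii) If $n\ge3p\sqrt\Delta/\sigma$, then*
$$\varpi^4\min\{V,\Delta^{2/3}V^{1/3}\}\lesssim\inf_{\theta'}\operatorname{Reg}(\theta')\lesssim\min\{V,\Delta^{2/3}V^{1/3}\}.$$
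*If $m/p$, $\Delta/V$ and $p\sqrt\Delta/(\sigma n)$ tend to zero, both the infimum and $\operatorname{Reg}(\tilde\theta)$ equal $(3+o(1))(\Delta/4)^{2/3}V^{1/3}$.*

*(iii) Every estimator with values in $\mathcal C$ has $\operatorname{Reg}\ge\varpi\sqrt{\Delta V}/5-\Delta$.*

The proof is in S3. The upper and lower bounds match whenever $m\le p/2$. By Lemma S3, they also match in the setting of Theorem 2 when $m\le1.9d$.

Take the regime emphasized by Wang et al.: $1\ll m\ll d$, $n\asymp p\asymp d$ and $\sigma\asymp1$. For tight thresholds, $\Delta=\kappa^2/d$ and $s_{\min}(A)/\sqrt m\le\kappa\le\|A^\top\mathbf 1\|/m$, so $m\Delta\to1$ in probability. The optimal remainder with leading constant one is therefore
$$(3+o(1))\,(4m)^{-2/3}(\sigma^2p/n)^{1/3}.$$
By (iii), constrained least squares and every constrained posterior mean incur at least $cm^{-1/2}$.

For the common threshold $\rho=\max_eR_e(\theta_{inv})$, averaging over $e$ gives $\Delta=O_P(1/m+\sqrt{(\log m)/d})$ in this regime. So (i) improves (1) under that reading too.

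**The class of targets** Wang et al. take $\theta_*\in\theta_{inv}+\mathbb R^d$. Our upper bounds include this class. Our lower bounds hold on it with $k$ replaced by $0$, since revealing and subtracting the invariant part reduces the problem to that case. For $m\le d$ and $k\lesssim d$, this changes $\Psi$ only by a constant factor. For $m>d$, the class is the affine hull of the training coefficients, and choosing it as $\Theta$ attains the rate with $k=0$.

## 5 RELATED WORK

To our knowledge, (1) is the best previous bound for this model. Ha and Chen [2025] develop a minimax theory of fine-tuning from unsupervised adaptation methods. Kostin et al. [2026] give matching bounds for competing with a finite list of possibly invariant predictors. Hanneke and Kpotufe [2024] describe transfer from one source through moduli relating its risk to the target risk. These works do not determine how a constraint set shrinks with the number of environments.

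Our statistical tools are standard. They are localization for convex least squares [Lecué and Mendelson, 2013, Chatterjee, 2014] and local packing bounds, which characterize minimax rates over convex sets abstractly [Neykov, 2023]. Gaussian priors and linear shrinkage are familiar from estimation over balls [Dicker, 2012]. Slow-rate lower bounds for linear predictors appear in Shamir [2015].

The cone $\{x:Ax\ge0\}$ is the solution space of the spherical perceptron. Its threshold $m=2d$ follows from Wendel [1962], and its margin was predicted by Gardner [1988]. Our margin estimate follows the Gaussian comparison argument of Stojnic [2013]. The global width $\sqrt{\gamma d}$ is the value suggested by conic integral geometry [Amelunxen et al., 2014], and Franz et al. [2017] study the perceptron near capacity by the replica method. We have not seen the radius $\gamma^{1/3}$ or the local widths of Proposition 3 before, although a similar cubic law for near-optimal solutions appears in Aldous and Percus [2003]. Lemma S2 is a Blaschke–Petkantschin-type computation [Miles, 1971], used in the manner of the planting argument of Achlioptas and Coja-Oghlan [2008].

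## 6 CONCLUSION

We have found the optimal oracle inequality for constrained adaptation in the Gaussian linear model with known training risks. The description excludes the window $|m-2d|\lesssim\sqrt d$, where the collapse of $\mathcal C$ has probability bounded away from zero and one. For leading constant exactly one, our bounds need not match as $m/(2d)\to1$, and Theorem 4(ii) requires a minimum sample size. We leave those cases open.

# Supplementary Material

**Additional conventions** Vector inequalities, and the parts $x_+,x_-\ge0$, are taken coordinatewise. We write $\chi_N$ for the norm of a standard Gaussian vector in $\mathbb R^N$, so that
$$\max\{\sqrt{N-1},\sqrt{2N/\pi}\}\le\mathbb E\chi_N\le\sqrt N.$$
We use two facts about widths.

- **(W1)** For convex $T\ni0$, the width $w(T\cap tB)$ is nondecreasing in $t$, and $w(T\cap tB)/t$ is nonincreasing.
- **(W2)** Let $T$ be a random set, independent of $g$, with $0\in T\subset tB$. If $\sup_T\langle g,\cdot\rangle\ge s$ outside an event of probability $\delta$, then $w(T)\ge s/2$ outside an event of probability $2\delta$. Likewise, an upper bound $s$ gives $w(T)\le s+t$.

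For (W2), Markov's inequality controls the conditional median of the supremum. The supremum is nonnegative, and its conditional standard deviation is at most $t$.

## S1 PROOF OF PROPOSITION 3

We use Gordon's [1988] min-max theorem in the form given by Thrampoulidis et al. [2015]. Let $G$ be a standard Gaussian matrix, let $g,Z$ be independent standard Gaussian vectors, and let $\varphi$ be continuous. With $x,y$ ranging over unit spheres,
$$\mathbb P\big(\min_x\max_y[\langle y,Gx\rangle+\varphi(x,y)]\le0\big)\le2\,\mathbb P\big(\min_x\max_y[\langle Z,y\rangle+\langle g,x\rangle+\varphi(x,y)]\le0\big).$$

**Lemma S1.** *Let $G$ be a standard Gaussian map from $\mathbb R^N$ to a Euclidean space $E$, and let $Q\subset E$ be nonempty, closed and convex. Let $Z$ be standard Gaussian in $E$, independent of $\chi_N$. Then*

*(a) $\mathbb P(Gx\in Q\text{ for some unit }x)\le2\,\mathbb P(\operatorname{dist}(Z,Q)\le\chi_N)$;*

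*(b) $\mathbb P(Gx\notin Q\text{ for all }x\in B)\le2\,\mathbb P(\operatorname{dist}(Z,Q)\ge\chi_N)$.*

*Proof.* By intersecting with growing balls, we may take $Q$ compact, with support function $h_Q$. The distance from $Z$ to $Q$ is the positive part of $\max_{\|y\|=1}[\langle Z,y\rangle-h_Q(y)]$. Part (a) follows by taking $\varphi=-h_Q(y)$.

In the event of (b), separation gives $\min_y\max_x[\langle y,Gx\rangle+h_Q(y)]<0$. Apply Gordon's theorem to $G^\top$. The auxiliary value is at least $\|g\|-\operatorname{dist}(-Z,Q)$. □

**A planted model** On the event $\kappa>0$, write $\kappa\omega=A^\top\pi$ for a probability vector $\pi$. Almost surely $\pi$ is unique and has at most $d$ nonzero entries. Put
$$\ell=\pi/\|\pi\|,\qquad\xi=A\omega-\kappa\mathbf 1\ge0,\qquad G=A|_{\omega^\perp},$$
where $\omega^\perp$ is identified with $\mathbb R^{d-1}$ by an isometry depending measurably on $\omega$. Then $G^\top\ell=0$, and $\xi$ vanishes on the support of $\ell$.

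Define another law $\mathbb P_0$ for $(\ell,\xi,G)$ as follows. Draw $W\sim\mathcal N(0,I_m)$ and set $\xi=W_+$ and $\ell=W_-/\|W_-\|$, with $0/0=0$. Given $W$, let $G$ be a standard Gaussian map from $\mathbb R^{d-1}$ to $\ell^\perp$.

**Lemma S2.** *For every $\bar\kappa>0$ and every event $\mathcal B$ determined by $(\ell,\xi,G)$,*
$$\mathbb P(0<\kappa\le\bar\kappa,\ \mathcal B)\le2d\,e^{\bar\kappa(d+1)}\,\mathbb P_0(\mathcal B)^{1/2}.$$

*Proof.* Fix a candidate support $S$ of size $j\le d$, and let $q=d+1-j$. Projecting the origin onto the affine hull of its rows, every full-rank $j\times d$ matrix can be written uniquely as
$$A_S=\kappa\mathbf 1\omega^\top+G_S,\qquad G_S\omega=0,\qquad G_S^\top\ell=0.$$
Here $\kappa>0$, the vectors $\omega$ and $\ell\in\mathbb R^S$ have unit length, $L:=\langle\ell,\mathbf 1\rangle>0$, and $G_S$ has rank $j-1$.

To find the Jacobian, differentiate these three identities. Split the variation $\dot A_S$ into blocks along $\ell,\ell^\perp$ and $\omega,\omega^\perp$. The $(\ell,\omega)$, $(\ell,\omega^\perp)$ and $(\ell^\perp,\omega)$ blocks are
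$$L\dot\kappa,\qquad\kappa L\dot\omega-G_S^\top\dot\ell,\qquad\dot\kappa\,\Pi_{\ell^\perp}\mathbf 1-G_S\dot\omega.$$
The fourth block is the free variation of $G_S$ plus a term in $\dot\omega$. Let $J$ be the determinant of $G_SG_S^\top$ on $\ell^\perp\cap\mathbb R^S$. Taking a Schur complement, the Jacobian is
$$L(\kappa L)^{d-j}J=\kappa^{q-1}L^qJ.$$
Also $\|A_S\|_F^2=j\kappa^2+\|G_S\|_F^2$. For Gaussian $A_S$, we conclude that:

- $\kappa\sim\chi_q/\sqrt j$, independently of the other variables;
- $\ell$ has density proportional to $L_+^q$ on the sphere;
- given $\ell$ and $\omega$, the law of $G_S$ is standard Gaussian, reweighted by $J/\mathbb EJ$.

Under the uniform probability on the sphere, $\mathbb EL_+^q=j^{q/2}\mathbb E\chi_1^q/(2\mathbb E\chi_j^q)$. By the duplication formula for the gamma function, the density of $(\kappa,\ell)$ relative to Lebesgue measure times this uniform probability is
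$$\frac{2\kappa^{q-1}e^{-j\kappa^2/2}L_+^q\,\mathbb E\chi_j^q}{(q-1)!}\le\frac{2\kappa^{q-1}(d+1)^q}{(q-1)!}.$$
We used $L\le\sqrt j$ and $\mathbb E\chi_j^q\le(j+q)^{q/2}$. The integral of the right side over $(0,\bar\kappa]$ is at most $2e^{\bar\kappa(d+1)}$.

For $S$ to be the true support, we need $\ell>0$ on $S$ and $\xi_e\ge0$ off $S$. Given $A_S$, the other rows of $G$ are standard Gaussian. The corresponding $\xi_e$ are independent of these rows and of each other. Their density on $[0,\infty)$ is $\phi(\kappa+\xi_e)\le\phi(\xi_e)$, where $\phi$ is the normal density.

Under $\mathbb P_0$, on the event $\{e:W_e<0\}=S$, the law of $(\ell,\xi)$ is exactly the uniform probability restricted to $\ell>0$, times $\prod_{e\notin S}\phi(\xi_e)\,d\xi_e$ on the positive orthant. Summing over $S$ gives
$$\mathbb P(0<\kappa\le\bar\kappa,\ \mathcal B)\le2e^{\bar\kappa(d+1)}\,\mathbb E_0\Big[\mathbf 1_{\mathcal B}\,\mathbf 1_{\{1\le|S|\le d\}}\frac{J}{\mathbb E_0(J\mid W)}\Big].$$
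Given $W$, the determinant $J$ is a product of independent $\chi_i^2$ variables with $d-j<i<d$. Its normalized second moment is $\prod_i(1+2/i)\le d^2$. Cauchy–Schwarz finishes the proof. □

*Proof of Proposition 3.* We may assume that $\gamma^2d$ exceeds a large constant, since otherwise the claim is vacuous.

**Step 0: the margin.** We have $\gamma\sqrt d/2\le\sqrt d-\sqrt{m/2}\le\gamma\sqrt d$. For $t\ge0$, the function $\operatorname{dist}(Z,[t,\infty)^m)$ is 1-Lipschitz. Its root mean square lies between $\sqrt{m/2}+t\sqrt m/2$ and $\sqrt{m/2}+t\sqrt m$. Gaussian concentration and Lemma S1(a), with $t=4r\sqrt d$, give $\kappa\le4r\sqrt d$ with the required probability.

Now append an independent Gaussian row $g$ to $A$. Apply Lemma S1(b) to
$$Q=[r\sqrt d/8,\infty)^m\times[\gamma\sqrt d/8,\infty),$$
for which the root mean square distance is at most $\sqrt d-\gamma\sqrt d/4+1$. With the required probability, some $x\in B$ satisfies $Ax\ge(r\sqrt d/8)\mathbf 1$ and $\langle g,x\rangle\ge\gamma\sqrt d/8$. Hence $\kappa\ge r\sqrt d/8$.

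Since $\{x\in B:Ax\ge0\}\subset[0,1]\omega+P$, fact (W2) also gives $w(P)\gtrsim\gamma\sqrt d$. Together with (W1) and $P\subset B$, this proves the proposition for $\gamma\ge\gamma_0$, for any fixed $\gamma_0>0$.

**Setup for small $\gamma$.** Let $\gamma<\gamma_0$, where $\gamma_0$ is chosen after all other constants. Step 0 gives $\gamma/12\le\kappa\le4\gamma$. Define
$$P_s=\{h\in\mathbb R^{d-1}:Gh\ge-\xi-s\mathbf 1\}.$$
Then $P_{\gamma/12}\cap B\subset P\subset P_{4\gamma}$. Steps 1–3 estimate these two sets under $\mathbb P_0$, by applying Lemma S1 conditionally on $W$.

Let $\epsilon=\gamma^{2/5}$, so that $\gamma^{2/3}\ll\epsilon\ll\gamma^{1/3}$. Take $(Z,Z_0)\sim\mathcal N(0,I_{m+1})$ independent of $W$. Call an event *typical* if it fails with probability at most $Ce^{-c\epsilon^2d}$. By Bernstein's inequality, the following are typical:

- $m^{-1}\sum_e\varphi(W_e,Z_e)$ is within $\epsilon$ of its mean, for any given $\varphi$ with $|\varphi(a,b)|\le1+a^2+b^2$;
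- $m/3\le\|W_-\|_1\le m/2$ and $|\chi_{d-1}^2-m/2|\le\epsilon m$;
- $\langle Z,\ell\rangle^2\le\epsilon m$ and $Z_0^2\le\epsilon m$.

We work on these events. For $Q\subset\ell^\perp$, replacing $Z$ by its projection onto $\ell^\perp$ lowers $\operatorname{dist}(Z,Q)^2$ by at most $\epsilon m$.

**Step 1: the radius.** Let $t_1=C_1\gamma^{1/3}\le1$. If $P_{4\gamma}\not\subset t_1B$, convexity gives a unit vector $x$ with
$$Gx\in Q_1:=\{y\in\ell^\perp:y\ge-(\xi+4\gamma\mathbf 1)/t_1\}.$$
For $y\in Q_1$, set $y'=y+(4\gamma/t_1)\mathbf 1$. Then $y'\ge-W_+/t_1$, $\langle W_-,y'\rangle\le2\gamma m/t_1$, and $\|y-y'\|\le\epsilon\sqrt m$. Minimizing coordinate by coordinate,
$$\|Z-y'\|^2+\frac4{t_1}\langle W_-,y'\rangle\ge\sum_e\varphi(W_e,Z_e),$$
where
$$\varphi(a,b)=\begin{cases}b^2-(b-2|a|/t_1)_+^2,&a<0,\\(b+a/t_1)_-^2,&a\ge0.\end{cases}$$
By symmetry,
$$\mathbb E\varphi=\tfrac12+\tfrac12\mathbb E\big[(Z_1-|W_1|/t_1)_+^2-(Z_1-2|W_1|/t_1)_+^2\big]\ge\tfrac12+ct_1.$$
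Indeed, the bracket is nonnegative, and it is at least $1$ when $Z_1\ge2$ and $t_1/2\le|W_1|\le t_1$. Therefore
$$\operatorname{dist}(Z,Q_1)^2/m\ge\tfrac12+ct_1-8\gamma/t_1^2-C\epsilon.$$
Since $\gamma/t_1^2=t_1/C_1^3$, this is at least $\frac12+ct_1/2$ for large $C_1$. By Lemma S1(a), typically $P_{4\gamma}\subset t_1B$.

**Step 2: upper bounds on widths.** Fix $t\in[\gamma,4t_1]$. Put $\tau=\sqrt{\gamma/t}$, so that $\gamma^{1/3}\lesssim\tau\le1$, and let $T=\{e:W_e<-\tau\}$. Typically $|T|\le m(\frac12-\frac\tau3+\epsilon)\le d-3$.

For $h\in P_{4\gamma}$, the numbers $(W_e)_-((Gh)_e+4\gamma)$ are nonnegative. Their sum is $4\gamma\|W_-\|_1\le2\gamma m$. Consequently, if $tx\in P_{4\gamma}-P_{4\gamma}$, then
$$Gx\in Q_2:=\Big\{y\in\ell^\perp:\sum_{e\in T}|W_e||y_e|\le4\tau^2m\Big\}.$$
For $y\in Q_2$, the inequality $(Z_e-y_e)^2\ge Z_e^2-2|Z_e||y_e|$ gives
$$\|Z-y\|^2\ge\sum_{e\in T}Z_e^2\,\mathbf 1\{\tau|Z_e|\le|W_e|\}-8\tau m\ge m(\tfrac12-C\tau).$$
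The last step uses $\mathbb E[Z_1^2\mathbf 1\{W_1<-\tau\max(1,|Z_1|)\}]\ge\frac12-C\tau$.

Suppose some $x\in B$ has $(Gx,\langle g,x\rangle)\in Q_2\times[s,\infty)$. The rows of $G$ indexed by $T$, together with $g$, have a nontrivial common kernel. Adding a vector from that kernel, we may assume $\|x\|=1$. For $s=C'\sqrt{\tau m}$ with $C'$ large, Lemma S1(a) shows that typically no such $x$ exists. By (W2), typically
$$w((P_{4\gamma}-P_{4\gamma})\cap tB)\lesssim t\sqrt{\tau d}=\sqrt d\,\gamma^{1/4}t^{3/4}.$$

**Step 3: lower bounds on widths.** Fix $t\in[\gamma,c_2\gamma^{1/3}]$ and now put $\tau=c_1\sqrt{\gamma/t}$. Define
$$y_e^0=\begin{cases}\max\{Z_e,-W_e/t\},&W_e\ge0,\\(Z_e)_+,&-\tau\le W_e<0,\\0,&W_e<-\tau.\end{cases}$$
The first case contributes at most $Ct$ to $\mathbb E(Z_e-y_e^0)^2$. The other two together contribute $\frac12-\frac12\mathbb P(-\tau\le W_e<0)\le\frac12-\frac\tau6$.

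Let $\beta=\langle W_-,y^0\rangle/\|W_-\|_1$. Typically $0\le\beta\le C\tau(\tau+\epsilon)\le2C\tau^2$, which is at most $\gamma/(12t)$ for small $c_1$. Thus $y=y^0-\beta\mathbf 1$ belongs to
$$Q_3:=\{y\in\ell^\perp:y\ge-(\xi+\tfrac\gamma{12}\mathbf 1)/t\},$$
and
$$\|Z-y\|^2/m\le\tfrac12-\tfrac\tau6+C(\tau^2+t+\epsilon)\le\tfrac12-\tfrac\tau{10}.$$
For the last inequality, note that $\tau\le c_1$, $t/\tau\le c_2^{3/2}/c_1$ and $\tau\ge c_1c_2^{-1/2}\gamma^{1/3}$. We choose $c_1$, $c_2$ and $\gamma_0$ small, in that order.

Apply Lemma S1(b) to the map $(G,g)$ and the set $Q_3\times[\sqrt{\tau m}/5,\infty)$. Together with (W2), it shows that typically
$$w(P_{\gamma/12}\cap tB)\gtrsim t\sqrt{\tau d}\asymp\sqrt d\,\gamma^{1/4}t^{3/4}.$$

**Step 4: return to the original law.** Take a union bound over the $O(\log d)$ scales $t=2^i\gamma$ in the ranges above. The conclusions of Steps 1–3 depend only on $(\ell,\xi,G)$. By Lemma S2, the probability that $0<\kappa\le4\gamma$ and one of them fails is at most
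$$Cd\sqrt{\log d}\,\exp\big(4\gamma(d+1)-c\gamma^{4/5}d\big)\le Ce^{-\gamma d}.$$
Here we used $\gamma d\ge\sqrt d$ and the smallness of $\gamma_0$.

Fact (W1), the radius bound and the trivial bound $w(tB)\le t\sqrt d$ extend the estimates to all $t>0$. Since $P\subset P-P$, the proof is complete. □

## S2 PROOF OF THEOREM 2

**Lemma S3.** *Let $F=\mathbb R^k\oplus\mathbb R\omega$ and $z_0=\theta_{inv}+\kappa\omega/\sqrt d$. For the thresholds of Theorem 2, on the event of Proposition 3,*
$$cr(B_F+P)\subset\mathcal C-z_0\subset Cr(B_F+P).$$

*Proof.* Put $x=\sqrt d(\theta-\theta_{inv})$. Membership in $\mathcal C$ means that
$$\|x\|^2\le2\langle a_e,x\rangle+\delta_e\quad\text{for all }e,\tag{4}$$
where $0\le\delta_e\le dr^2\le64\kappa^2$. Recall that $\langle a_e,\omega\rangle\ge\kappa$.

Let $x=\kappa\omega+\frac\kappa8(x'+h)$ with $x'\in B_F$ and $h\in P$. Then $\langle a_e,x\rangle\ge\frac34\kappa^2$ and $\|x\|^2\le\frac{82}{64}\kappa^2$, so (4) holds.

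Conversely, averaging (4) with the weights $\pi$ gives $\|x\|\le10\kappa$. Also $\langle a_e,x\rangle\ge-32\kappa\langle a_e,\omega\rangle$. The component $h$ of $x$ orthogonal to $F$ therefore satisfies $A(42\kappa\omega+h)\ge0$, so $h\in42\kappa P$. Finally, $\kappa/\sqrt d\asymp r$. □

**Lemma S4.** *Let $K$ be any nonempty compact convex set, and put $D(t)=w((K-K)\cap tB)^2/t^2$. Suppose $\operatorname{diam}K\lesssim\sigma$ or $n\ge3p$. For every $t>0$ and $u\ge1$, with probability at least $1-e^{-u}-Ce^{-cn}$, least squares over $K$ satisfies*
$$\mathcal E(\hat\theta)\le\mathcal E_K+C[t^2+\bar v(D(t)+u)].\tag{5}$$
*If $\operatorname{diam}K\lesssim\sigma$, then on the same event, for $\eta\in(0,1]$,*
$$\mathcal E(\hat\theta)\le(1+\eta)\mathcal E_K+C\eta^{-2}\min\{(\operatorname{diam}K)^2,\ t^2+v(D(t)+u)\}.\tag{6}$$

*Proof.* The function $D$ is nonincreasing and at most $p$. For (5), we may assume that $D(t)\le n/3$ or $t\ge\operatorname{diam}K$. Otherwise $n<3p$, so $(\operatorname{diam}K)^2\lesssim\sigma^2\le3vD(t)$, and we replace $t$ by $\operatorname{diam}K$.

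Let $\theta^\circ$ be the projection of $\theta_*$ onto $K$. Put $\mu=\theta_*-\theta^\circ$ and $H=K-\theta^\circ$, so that $\langle\mu,h\rangle\le0$ on $H$. The residual $\zeta=\mathbf y-\mathbf X\theta^\circ$ has independent $\mathcal N(0,s^2)$ entries, where $s^2=\sigma^2+\mathcal E_K$. Gaussian conditioning gives
$$\mathbf X^\top\zeta/n=\nu\mu+\sqrt{\nu\bar v}\,g',\qquad\nu=\|\zeta\|^2/(ns^2),$$
where $g'\sim\mathcal N(0,I-\mu\mu^\top/s^2)$ is independent of $\zeta$.

With the stated probability, $\frac12\le\nu\le2$ and, for all $h\in H$,
$$\langle g',h\rangle\le(t+\|h\|)(\sqrt{D(t)}+\sqrt{2u}),\qquad\|\mathbf Xh\|^2/n\ge(\|h\|^2-t^2)/100.$$
The first bound follows from Gaussian comparison and concentration on $H\cap tB$, followed by scaling. The second is trivial if $H\subset tB$. Otherwise we use Gordon's [1988] bound $\mathbb E\min_{h\in T}\|\mathbf Xh\|\ge\mathbb E\chi_n-w(T)$, valid for closed subsets $T$ of the unit sphere. For $T=\{h/t:h\in H,\|h\|=t\}$, its right side is at least $\sqrt n/5$. Concentration and scaling give the claim.

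Let $h=\hat\theta-\theta^\circ$ and $\Lambda=\mathcal E(\hat\theta)-\mathcal E_K$. Then $\Lambda=\|h\|^2-2\langle\mu,h\rangle\ge\|h\|^2$. Optimality gives $\|\mathbf Xh\|^2\le2\langle\mathbf X^\top\zeta,h\rangle$, and hence
$$(\Lambda-t^2)/100\le C\sqrt{\bar v(D(t)+u)}\,(t+\sqrt\Lambda).$$
Dividing by $t+\sqrt\Lambda$ proves (5).

The diameter bound in (6) follows from the triangle inequality, with $2/\eta$ in place of $C\eta^{-2}$. If $C(D(t)+u)\le\eta n$, the other bound follows from (5). Otherwise $(\operatorname{diam}K)^2\lesssim\sigma^2\lesssim v(D(t)+u)/\eta$, and it follows from the diameter bound. □

**Lemma S5.** *Let $H$ be convex, with $0\in H\subset tB$. Suppose that for some $D,\varepsilon>0$,*
$$w(H)\ge2t\sqrt D,\qquad w((H-H)\cap\varepsilon tB)\le t\sqrt D.$$
*Then, for every estimator, any translate of $H$ contains a target at which the excess risk is at least $c\varepsilon^2\min\{t^2,Dv\}$ with probability at least $1/4$.*

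*Proof.* Take a maximal $\varepsilon t$-separated subset of $H$, of size $N$. It is also a cover, so $w(H)\le t\sqrt{2\log N}+t\sqrt D$. Thus $\log N\ge D/2$, and in particular $N\ge2$.

Multiply these points by $\alpha\le1$, where $\alpha^2t^2=\min\{t^2,Dv/40\}$. The Kullback–Leibler divergence between the sample laws for targets $\theta,\theta'$ is $\|\theta-\theta'\|^2/(2v)$. For our points this is at most $(\log N)/10$. By Fano's inequality, or Pinsker's when $N=2$, every test errs with probability at least $1/4$ at some point. Apply this to the test that selects the point nearest to the estimate. □

*Proof of Theorem 2.* Work on the event of Proposition 3. Lemma S3 gives $\operatorname{diam}K\lesssim r\le\sigma$. Since $F\perp P$, it also gives
$$D(t)\lesssim(k+1)\min\Big\{1,\frac{r^2}{t^2}\Big\}+d\min\Big\{1,\sqrt{\frac{\gamma r}t},\frac{\gamma r^2}{t^2}\Big\}.\tag{7}$$

(i) Take $t^2=\psi(v)$. Then (7) yields $vD(t)\lesssim(k+1)v+\psi(v)$. By (6), $\hat\theta$ satisfies (3) with $\min\{r^2,(k+1)v+\psi(v)\}$ in place of $\Psi$. This is $O(\Psi)$ if $m\le1.9d$ or $\psi(v)\le\gamma^{2/3}r^2$.

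For the remaining case, every point of $K$ lies within $C\gamma^{1/3}r$ of $z_0+F$. The projected set $K'$ of the flattened estimator therefore satisfies
$$\mathcal E_{K'}\le(1+\eta)\mathcal E_K+C\gamma^{2/3}r^2/\eta.$$
It has diameter $O(r)$, and its function $D$ is at most $k+1$. Apply (6) to $K'$ with $t^2=v$, and replace $\eta$ by $\eta/3$.

(ii) Apply Lemma S5 to the ball $crB_F$, with $\sqrt D=\mathbb E\chi_{k+1}/2$ and $\varepsilon=1/2$. This gives the lower bound $c\min\{r^2,(k+1)v\}$.

Next define $s$ by $r^2s^2=\min\{\psi(v),\gamma^{2/3}r^2\}$. Since $s\le\gamma^{1/3}$, we have $f(\varepsilon s)\le\varepsilon^{3/4}f(s)$ for $\varepsilon\le1$. By Proposition 3, Lemma S5 applies to $cr(P\cap sB)$, with a small universal $\varepsilon$ and
$$D\asymp d\,f(s)^2/s^2=d\min\{1,\sqrt{\gamma/s}\}.$$
The inequality $r^2s^2\le\psi(v)$ is equivalent to $r^2s^2\le dv\min\{1,\sqrt{\gamma/s}\}$. We therefore obtain the lower bound $cr^2s^2$.

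By Lemma S3, both sets have translates inside $\mathcal C$. The larger of the two lower bounds is at least $c\Psi$.

(iii) Let $t^2$ be the sum of the two minima in the statement. By (7), $\bar vD(t)\lesssim t^2$. Now apply (5).

Finally, let $m\ge2d$ with tight thresholds. If $0\in\operatorname{conv}\{a_e\}$, averaging (4) forces $x=0$. By Wendel's [1962] theorem, the complementary event has probability $\mathbb P(\mathrm{Bin}(m-1,\frac12)\le d-1)$. Hoeffding's inequality gives the stated bound. □

**Additional remarks** Observation (c) follows by using (5) and the diameter bound in place of (6), since $(D(t)+u)/n\le4/3$ in that case.

If the observed features are white and the latent ones are mixed, then after a rotation the shifts are $\Gamma b_e$. Here $\Gamma$ is symmetric and preserves $\mathbb R^d$, with eigenvalues in some interval $[1/L,L]$. The substitution $x'=\Gamma x$ restores the right side of (4), and changes its left side by a factor in $[L^{-2},L^2]$. Hence $\Gamma\mathcal C$ satisfies both inclusions of Lemma S3 up to translations and factors $L^{\pm2}$. Widths and packing distances change by factors depending only on $L$. So Theorem 2 holds with constants depending on $L$.

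## S3 PROOF OF THEOREM 4

The bounds on $\varpi$ follow from Lemma 1 and the bounds on $\mathbb E\chi_N$. Write $H=\mathcal C-z\subset\sqrt\Delta B$ and $\mu=\theta_*-z$.

**Part (i).** For the upper bound, use (6) with $t^2=V$ and $D(t)\le p$. For the lower bound, use Lemma S5 with $t=\sqrt\Delta$, $D=\varpi^2p/4$ and $\varepsilon=\varpi/2$.

**Part (ii), upper bound.** If $\Delta>3V$, then $n>3p$. Ordinary least squares then has expected excess risk $\sigma^2p/(n-p-1)\le3V$.

Otherwise use (2). The vector $\mathbf X^\top(\mathbf y-\mathbf Xz)/n$ has mean $\mu$ and total variance $V+(p+1)\|\mu\|^2/n$. Thus
$$\mathbb E\,\mathcal E(\tilde\theta)=(1-b)\|\mu\|^2+\lambda^2V,\qquad b=\lambda\Big(2-\lambda-\frac{\lambda(p+1)}n\Big).$$
Here $\lambda\le(3/4)^{1/3}$ and $(\lambda p/n)^3=\Delta p^2/(4\sigma^2n^2)\le1/36$, so $b\ge0.4\lambda$. Since $\mathcal E_{\mathcal C}\ge\|\mu\|^2-2\sqrt\Delta\|\mu\|$, maximizing over $\|\mu\|$ gives
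$$\operatorname{Reg}(\tilde\theta)\le\Delta/b+\lambda^2V\lesssim\Delta^{2/3}V^{1/3}.$$
In the stated limit $b\sim2\lambda$, and the bound becomes $(3+o(1))\lambda^2V$, as claimed.

**Part (ii), lower bound.** Give $\mu$ the prior $\mathcal N(0,L^2I/p)$. By Jensen's inequality, the Bayes risk satisfies
$$\mathbb E\operatorname{tr}\Big[\Big(\frac p{L^2}I+\frac{\mathbf X^\top\mathbf X}{\sigma^2}\Big)^{-1}\Big]\ge\frac{L^2V}{L^2+V}\ge L^2-\frac{L^4}V.\tag{8}$$
For $0<s\le\sqrt\Delta$, the oracle may use $z+(s/\sqrt\Delta)h$, where $h$ maximizes $\langle\mu,h\rangle$ over $H$. Therefore
$$\mathbb E\,\mathcal E_{\mathcal C}\le L^2-2\varpi sL+s^2.\tag{9}$$
Subtract (9) from (8) and choose $L^3=\varpi sV/2$. Every estimator then has
$$\operatorname{Reg}\ge3\cdot4^{-2/3}(\varpi s)^{4/3}V^{1/3}-s^2.$$
Taking $s=\sqrt\Delta$ gives the exact asymptotic constant. In general, take $s^2=\min\{\Delta,\varpi^4V\}$, so that $s^2\le(\varpi s)^{4/3}V^{1/3}$. Since $3\cdot4^{-2/3}>1.19$, the nonasymptotic lower bound follows.

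**Part (iii).** Use the same prior with $L^2=V$. The posterior mean $\bar\mu$ has a rotation-invariant law, and $\mathbb E\|\bar\mu\|^2\le V/2$ by (8). For any estimator $\theta'$ with values in $\mathcal C$,
$$\mathbb E\langle\theta'-z,\mu\rangle\le\mathbb E\sup_{h\in H}\langle h,\bar\mu\rangle=w(H)\frac{\mathbb E\|\bar\mu\|}{\mathbb E\chi_p}\le\frac{\sqrt\pi}2\varpi\sqrt{\Delta V}.$$
Hence $\mathbb E\,\mathcal E(\theta')\ge V-\sqrt\pi\,\varpi\sqrt{\Delta V}$. Subtract (9) with $s=\sqrt\Delta$, and use $2-\sqrt\pi>1/5$. □
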